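# LIBRE: a LIkelihood-Based REdistribution framework for asymptotically optimal algorithm-safe *t*-closeness over finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract** The $t$-closeness model assumes that an adversary learns only the histogram of sensitive values in each equivalence class. Yet algorithms tailored for this model consult those values when they form the classes, so the classes themselves can disclose more. An algorithm is *safe* if they do not. Safe algorithms are known, but the least information loss compatible with safety is not. We determine it in the limit of large tables, for independent tuples from any distribution of full support on fixed finite domains, and for all but countably many $t$. It is the least loss of a mixture of $t$-close classes for which the true distribution is a maximum-likelihood explanation. One mechanism, LIBRE, attains this value for all such distributions, and is exactly safe and $t$-close on every table. This is an existence result, with no bound on the rate of convergence. We derive a finite-dimensional formula for large classes and show that safety can multiply the loss by $\Omega(1/t)$. We also prove a finite-table lower bound for numerical and hierarchical sensitive attributes that are independent of the quasi-identifier.

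**Keywords** $t$-closeness · Minimality attack · Information loss · Coarsening at random

## 1 Introduction

A publisher of microdata must expect that individuals can be recognized by their *quasi-identifier* (QI), such as age and zipcode. To protect a *sensitive attribute* (SA), the publisher groups the tuples into *equivalence classes* (ECs) and reveals only which SA values occur in each, and how often. The $t$-closeness model [12] asks that the SA distribution of every EC be within Earth Mover's Distance (EMD) $t$ of that of the table.

Cao et al. [2] asked how to meet this requirement with the least information loss. They argued that the answer calls for an algorithm that uses the SA values. Their framework, SABRE, sorts tuples into buckets by SA value and fills each EC with nearby tuples from all the buckets.

Such tailoring has a side effect. On Table 1, with $t<1/2$, the nearest-neighbor version of SABRE may form the ECs {Ann, Dan} and {Bob, Cat}. Each contains one flu and one ulcer, so four assignments of diseases seem possible. However, had Ann and Bob suffered from different diseases, the algorithm would have put them together. Ann therefore learns Bob's disease, although he is not in her EC.

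**Table 1** Four patients

| Name | Age | Disease |
|---|---|---|
| Ann | 20 | flu |
| Bob | 21 | flu |
| Cat | 60 | ulcer |
| Dan | 61 | ulcer |

We call an algorithm *safe* if knowing it adds nothing to the published histograms. The question of [2] then takes a new form: how little information can a safe algorithm lose?

In this paper, we answer this question for large tables of independent tuples from a distribution of full support on fixed finite domains. Our results are the following.

1. **The optimum** (Theorem 1). For all but countably many $t$, the optimal loss converges to the value of an explicit, infinite linear program. Its constraints say that the true distribution maximizes the likelihood of the published ECs. One mechanism attains the optimum for all distributions, while being exactly safe and $t$-close on every table. Tolerating a vanishing failure probability, or a factor $e^{o(n)}$ in the adversary's posterior on $n$ tuples, gains nothing.
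2. **Its structure** (Theorem 3). As the minimum EC size grows, the optimum is approached by assigning each tuple to an EC with a probability that is a function of its QI times a function of its SA.
3. **Its price** (Theorem 4). For every $t<1/8$, there is a distribution on which an unsafe algorithm loses $8t+o(1)$, while every safe one loses at least $1/9-o(1)$.

We also treat finite tables whose numerical or hierarchical SA is independent of the QI (Theorem 5). There, a safe algorithm must spread its ECs about as widely as $k$-anonymity does, where $k$ is the size at which a *random* sample becomes $O(t)$-close.

Section 2 reviews earlier work and Sect. 3 gives the background. Section 4 develops LIBRE and proves its optimality. Section 5 derives the consequences, and Sect. 6 treats finite tables. We discuss the scope of the results in Sect. 7 and conclude in Sect. 8.

## 2 Related work

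Li et al. [12] introduced $t$-closeness and enforced it within a $k$-anonymization algorithm. SABRE [2] and the microaggregation methods of Soria-Comas et al. [18] build ECs for $t$-closeness directly. Liang and Yuan [13] proved that finding an optimal $t$-close partition is NP-hard. Rebollo-Monedero et al. [17] gave an information-theoretic tradeoff for a different model, which perturbs the QI and bounds an average divergence. None of these works optimizes over safe partitioning algorithms.

Disclosure through knowledge of the algorithm was identified by Wong et al. [20] and Zhang et al. [22], and studied further by Cormode et al. [3]. Xiao et al. [21] designed *transparent* $\ell$-diversity algorithms, using invariance under rearrangements of SA values within groups. Jin et al. [7] defined *algorithm-safe publishing* and gave tools for repairing existing algorithms. Simulatable auditing [9] rests on a similar idea. Our definition follows this line of work. Still, to our knowledge, the optimal loss of a safe algorithm has not been determined.

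In statistics, the same condition is called *coarsening at random* [5]. Gill et al. [4] connected it to maximum likelihood over *all* distributions on the sample space, which here would be all distributions on whole tables. This is the closest antecedent of Theorem 1. We show that, asymptotically, it suffices to test distributions of a single tuple, even though safety and $t$-closeness must hold on every table.

Our use of nonnegative Bernstein coefficients is borrowed from Bernoulli factories [8,15]. The product kernels of Sect. 5 appear in communication complexity as pseudotranscripts [16]. Section 6 uses Stein's exchangeable pairs [19].

## 3 Background

### 3.1 Closeness and information loss

A table has $n$ tuples, a public QI column $x\in\mathcal X^n$, and an SA column $s\in\mathcal V^n$. Until Sect. 6, both domains are fixed and finite, with $L=|\mathcal X|\ge2$ and $m=|\mathcal V|\ge 2$. The EMD is taken with respect to any metric on $\mathcal V$ of diameter at most 1. Thresholds lie in $(0,1)$.

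Let $\hat P$ be the SA distribution of the table. A partition into ECs is *$(k,t)$-valid* if every EC has at least $k$ tuples and an SA distribution within EMD $t$ of $\hat P$. Plain $t$-closeness is the case $k=1$.

The information loss $IL(G)\in[0,1]$ of an EC $G$ is any monotone function of the set of QI values in $G$. The General Loss Metric used in [2] is an example. The loss of a partition is
$$AIL=\frac1n\sum_G|G|\,IL(G).$$

To measure expected loss, we draw the tuples independently from a distribution $\rho$ on $\mathcal X\times\mathcal V$ that is *positive*, i.e., has full support. We write $\rho(x,v)=P(v)u_v(x)$. Thus $u=(u_v)_{v\in\mathcal V}$ is an interior point of the product $\Delta$ of $m$ probability simplices on $\mathcal X$. Polynomials and derivatives are taken on the affine hull $\mathbb A$ of $\Delta$.

### 3.2 Algorithm safety

A mechanism outputs a partition $\pi$ with probability $M(\pi\mid x,s)$. The *release* consists of $x$, $\pi$, and the SA histogram of each EC.

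**Definition 1** (*safety*) A mechanism is *$\varepsilon$-safe* if
$$M(\pi\mid x,s)\le e^{\varepsilon}M(\pi\mid x,s')$$
whenever $s$ and $s'$ have the same histogram in every EC of $\pi$. It is *safe* if it is $0$-safe.

By Bayes' rule, a mechanism is safe exactly when, for every prior on $s$, the posterior is the prior conditioned on the published histograms.

Two facts follow from the definition. First, it is safe to draw a partition uniformly among those with prescribed EC histograms, if these are computed from the table's histogram. Second, safety is preserved under *refinement*: we may draw a partition safely, and then split each part by a safe mechanism chosen according to the first release. Indeed, permuting SA values within the final ECs changes the probability of neither step.

### 3.3 Two tools

**Fact 1** (Barvinok [1]) *For every $\delta\in(0,1)$ there is $\delta'>0$ with the following property. A square complex matrix of any size has nonzero permanent if its entries have real parts in $[\delta,2-\delta]$ and imaginary parts in $[-\delta',\delta']$.*

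**Fact 2** (Krivine [11]; see [14, Chap. 5]) *Let $\mathcal S$ be a set of real polynomials in finitely many variables that contains the nonnegative constants and is closed under sums and products. Suppose that, for every polynomial $f$, there is a constant $C$ with $C\pm f\in\mathcal S$. Then $\mathcal S$ contains every polynomial that is strictly positive on $\{y: g(y)\ge0\text{ for all }g\in\mathcal S\}$.*

## 4 The LIBRE framework

### 4.1 Observations and challenges

The *type* of an EC is the pair $c=(A,h)$ of its QI histogram and its SA histogram. We write $|c|$ for its size, $h_c$ for its SA histogram, and $IL(c)$ for its loss.

Suppose that we draw $h_v$ QI values independently from $u_v$, for each $v$. The probability of obtaining the histogram $A$ is the polynomial
$$q_c(u)=\text{the coefficient of }\prod_xz_x^{A_x}\text{ in }\prod_v\Big(\sum_xu_v(x)z_x\Big)^{h_v}.\tag{1}$$
Hence $\sum_Aq_{A,h}=1$ on $\mathbb A$. If $(x_i)$ and $(s_j)$ list the values in $A$ and $h$, then also
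$$q_c(u)=\frac{\operatorname{per}\big(u_{s_j}(x_i)\big)_{i,j}}{\prod_xA_x!}.\tag{2}$$

A histogram, or a type, is *$t$-admissible* if it has size at least $k$ and its SA distribution is within EMD $t$ of $P$. For a finitely supported vector $\lambda\ge0$ indexed by types, define
$$\operatorname{loss}(\lambda)=\sum_c\lambda_c|c|\,IL(c),\qquad \varphi_\lambda(u')=\sum_c\lambda_c\log\frac{q_c(u')}{q_c(u)}.$$
We read $\lambda_c$ as the number of ECs of type $c$ per tuple of the table.

**Definition 2** (*self-consistent design*) A *$t$-design* is such a vector $\lambda$, supported on $t$-admissible types, with $\sum_c\lambda_ch_c=P$. It is *self-consistent* if $\varphi_\lambda(u')\le0$ for all $u'\in\Delta$. We put
$$V_k(\rho,t)=\inf\{\operatorname{loss}(\lambda):\lambda\text{ is a self-consistent }t\text{-design}\}.$$

The objective and all constraints are linear in $\lambda$.

*Example 1* Let $\mathcal X=\mathcal V=\{\pm1\}$ and $\rho(x,v)=(1+\alpha xv)/4$. An EC has loss 0 if it is *pure*, i.e., has one QI value, and loss 1 if it is *mixed*. Consider ECs with one tuple of each SA value. Each of the two pure types has $q_c(u)=(1-\alpha^2)/4$, and the mixed type has $q_c(u)=(1+\alpha^2)/2$.

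Random pairing yields the types in these proportions. It is self-consistent by Gibbs' inequality and loses $(1+\alpha^2)/2$. Forming as many pure pairs as possible loses only $\alpha$. However, for $0<\alpha\le1/2$, that release is more likely under independence than under $\rho$, since $(1-\alpha)\log(1-\alpha^2)+\alpha\log(1+\alpha^2)<0$.

**Theorem 1** (Optimal safe loss) *Fix the finite domains, the ground metric, $IL$, $k$ and $t$.*

*(a) Let $\rho$ be positive. Let $M_n$ be $\varepsilon_n$-safe with $\varepsilon_n=o(n)$, and let its output on $n$ independent tuples from $\rho$ be $(k,t)$-valid with probability tending to 1. Then*
$$\liminf_{n\to\infty} \mathbb E[AIL]\ge V_k(\rho,t')\quad\text{for every }t'>t.$$

*(b) There is one mechanism that is safe and $(k,t)$-valid on every table of at least $k$ tuples, and that satisfies, for independent tuples from every positive $\rho$,*
$$\limsup_{n\to\infty} \mathbb E[AIL]\le V_k(\rho,t')\quad\text{for every }t'<t.$$

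Since $V_k(\rho,\cdot)$ is monotone, both bounds give $V_k(\rho,t)$ for all but countably many $t$.

The main challenge lies in part (b). A design says what to publish on typical tables. On other tables it is infeasible, and switching to a fallback discloses that fact. The probabilities of all releases must therefore be balanced exactly, using valid ECs only. We prove part (a) first, and then treat this balancing as a problem about positive polynomials.

### 4.2 The likelihood of a release

**Lemma 1** (Smoothness) *There are a neighborhood of $u$ and a constant $C$ such that, for every type $c$, the derivatives of $\log q_c$ of orders 1 to 3 are bounded there by $C|c|$.*

*Proof* By (2) and Fact 1, $q_c$ has no zero in a complex polydisc around $u$ whose radius is independent of $c$. Take this radius smaller than every $u_v(x)$. As $q_c$ is homogeneous with nonnegative coefficients, $|q_c(u')|\le2^{|c|}q_c(u)$ in the polydisc. Thus $|c|^{-1}\log(q_c(u')/q_c(u))$ is holomorphic, vanishes at $u$, and has real part at most $\log2$. The Borel–Carathéodory and Cauchy inequalities give the bounds on a smaller polydisc. □

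Next we build a design that identifies $u$. Fix a threshold $t$, and let $e_j$ be the point mass at the $j$th SA value. The $m$ distributions $(1-t/2)P+(t/2)e_j$ are linearly independent, and $P$ is a strictly positive combination of them. Rational approximation and scaling therefore give linearly independent $t$-admissible histograms $h^1,\dots,h^m$ with $P=\sum_j\beta_jh^j$ and all $\beta_j>0$.

We call the types $(A,h^j)$ *probe types*, and define the design $\omega_{A,h^j}=\beta_jq_{A,h^j}(u)$. It has two properties.

**(P1)** *There is $a_0>0$ with $\varphi_\omega(u')\le-a_0|u'-u|^2$ on $\Delta$.*

Indeed, $-\varphi_\omega(u')=\sum_j\beta_j\,KL\big(q_{\cdot,h^j}(u)\,\|\,q_{\cdot,h^j}(u')\big)$. The mean of $A$ under $q_{\cdot,h^j}(u')$ is $\sum_vh^j_vu'_v$, and these $m$ means determine $u'$ linearly. Pinsker's inequality gives the claim.

**(P2)** *On real vectors $\mu$ supported on probe types, the linear map $\mu\mapsto\big(\sum_c\mu_ch_c,\ \sum_c\mu_c\nabla\log q_c(u)\big)$ is onto.*

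The $h^j$ span the first component. So it suffices that the differences $\nabla\log q_{A,h^j}(u)-\nabla\log q_{A',h^j}(u)$ span the second. Let a direction $y$ be orthogonal to all of them. For each $j$, the ratio $\partial_yq_{A,h^j}(u)/q_{A,h^j}(u)$ is then independent of $A$, and it is zero because $\sum_Aq_{A,h^j}=1$. Differentiating the means gives $\sum_vh^j_vy_v=0$ for all $j$, so $y=0$.

A design is *strict* if it is positive on every probe type and $\varphi_\lambda(u')\le-a|u'-u|^2$ on $\Delta$ for some $a>0$.

**Lemma 2** (Repair) *Let $\lambda^n\ge0$ be finitely supported on $t$-admissible types, with $\sum_c\lambda^n_ch_c\to P$ and $\sup_\Delta\varphi_{\lambda^n}\to0$. For every $\eta\in(0,1)$ and all large $n$, there is a strict $t$-design of loss at most $\operatorname{loss}(\lambda^n)+2\eta$.*

*Proof* By Lemma 1, the second derivatives of $\varphi_{\lambda^n}$ are uniformly bounded near $u$. Since $\varphi_{\lambda^n}(u)=0$ and $\varphi_{\lambda^n}\le o(1)$, we get $\nabla\varphi_{\lambda^n}(u)\to0$. By (P1), $\nabla\varphi_\omega(u)=0$. Hence (P2) gives vectors $\mu^n\to0$ on the probe types such that
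$$\lambda=(1-\eta)\lambda^n+\eta\omega+\mu^n$$
satisfies $\sum_c\lambda_ch_c=P$ and $\nabla\varphi_\lambda(u)=0$. For large $n$, it is positive on the probe types and has the stated loss.

Write $\eta\omega+\mu^n=(\eta-o(1))\omega+\nu^n$ with $0\le\nu^n\to0$. Since $q_c\le1$ on $\Delta$, we have $\varphi_{\nu^n}\le o(1)$. With $a=\eta a_0/2$, it follows that
$$\varphi_\lambda(u+y)\le o(1)-a|y|^2\quad\text{uniformly on }\Delta.\tag{3}$$
By Lemma 1, there is $r>0$, independent of $n$, such that $\varphi_\lambda(u+y)$ differs from its quadratic Taylor term by at most $a|y|^2/4$ for $|y|\le r$. Applying (3) on $|y|=r$ shows that, for large $n$, this term is at most $-a|y|^2/2$. Thus $\varphi_\lambda(u+y)\le-a|y|^2/4$ for $|y|\le r$. For $|y|\ge r$, the same bound follows directly from (3). □

A *pattern* is a finite sequence $o$ of types. We put $q_o=\prod_{c\in o}q_c$.

*Proof of Theorem 1(a)* Let $\Pr_{u'}$ refer to independent tuples from $P(v)u'_v(x)$. Fix a release $R$ with pattern $o$. By (2), the tables consistent with $R$ have total probability $C_Rq_o(u')$, where $C_R$ does not depend on $u'$. On these tables, the values $M_n(\pi\mid x,s)$ are within a factor $e^{\varepsilon_n}$ of one another. Hence
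$$\Pr_u[R]\,\frac{q_o(u')}{q_o(u)}\le e^{\varepsilon_n}\Pr_{u'}[R].$$
Summing over $R$ gives $\mathbb E_u[q_o(u')/q_o(u)]\le e^{\varepsilon_n}$.

Let $E$ be the event that the output is valid and $EMD(\hat P,P)\le t'-t$. Its probability tends to 1. Let $n\lambda^n_c$ be the expected number of ECs of type $c$, given $E$. Then $\lambda^n$ is supported on $t'$-admissible types, $\sum_c\lambda^n_ch_c\to P$, and $\operatorname{loss}(\lambda^n)=\mathbb E[AIL]+o(1)$. By Jensen's inequality, for all $u'\in\Delta$,
$$n\,\varphi_{\lambda^n}(u')\le\log\mathbb E_u\Big[\frac{q_o(u')}{q_o(u)}\Bigm|E\Big]\le\varepsilon_n-\log\Pr[E].$$
Lemma 2 now gives $V_k(\rho,t')\le\liminf\mathbb E[AIL]+2\eta$ for every $\eta\in(0,1)$. □

### 4.3 Mechanisms as polynomial identities

The *total* of a pattern is the sum of its SA histograms.

**Lemma 3** (Realization) *Suppose that $\sum_ow_oq_o=1$ on $\Delta$, where $w_o\ge0$ and all patterns have total $H$. Then there is a safe mechanism for tables with SA histogram $H$ that outputs only patterns with $w_o>0$. If each $x_i$ is drawn independently from $u'_{s_i}$, it outputs $o$ with probability $w_oq_o(u')$.*

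*Proof* Let $Z_o$ be the number of ordered partitions whose parts have the SA histograms listed in $o$. This number depends only on $o$. Give each ordered partition of the table the weight $w_o/Z_o$, where $o$ is its pattern. The weight is unchanged when SA values are permuted within parts.

For fixed $s$ and random $x$, the expected total weight of partitions with pattern $o$ is $w_oq_o(u')$. Thus the sum $T(x,s)$ of all weights has expectation 1 for every $u'\in\Delta$. Now $T$ depends only on the joint histogram of $x$ and $s$. The probabilities of the joint histograms are linearly independent polynomials in $u'$, since they form a Bernstein basis. Hence $T=1$ on every table, and the weights are probabilities. □

Fix a threshold $t'$. Let $\mathcal S$ consist of the nonnegative combinations of the polynomials $q_o$ on $\mathbb A$, over patterns of $t'$-admissible types, including the empty pattern. The next lemma shows how much such patterns can express.

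**Lemma 4** (Positivity) *Every polynomial that is strictly positive on $\Delta$ belongs to $\mathcal S$.*

*Proof* We check the hypotheses of Fact 2. Call $f$ *bounded* if $C\pm f\in\mathcal S$ for some $C$. Bounded polynomials form an algebra, because
$$C^2\pm fg=\tfrac12\big[(C\pm f)(C+g)+(C\mp f)(C-g)\big].$$
For a probe histogram $h^j$ and a QI value $x$, let $f(u')=\sum_vh^j_vu'_v(x)$. Then $f=\sum_AA_x\,q_{A,h^j}$ and $|h^j|-f=\sum_A(|h^j|-A_x)\,q_{A,h^j}$, so $f$ is bounded. These functions span the coordinates $u'_v(x)$. Hence every polynomial is bounded.

It remains to show that a point $u'\in\mathbb A$ at which every admissible $q_c$ is nonnegative lies in $\Delta$. Suppose that $u'_{v_0}(x_0)<0$. Rounding a large multiple of $P$ gives an admissible $h$ whose only odd entry is $h_{v_0}$.

Order the monomials in $z$ lexicographically, with $z_{x_0}$ first. Each linear form in (1) is nonzero, as its coefficients sum to 1. The leading coefficient of the product is the product of the leading coefficients of these forms, raised to the powers $h_v$. The factor for $v_0$ is negative and all others are positive. So $q_{A,h}(u')<0$ for some $A$, a contradiction. □

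### 4.4 LIBRE's block rules

By Lemma 4, any $p\in\mathcal S$ that stays below 1 on $\Delta$ can be completed to an identity $p+(1-p)=1$ within $\mathcal S$. Still, the completion may consume far more tuples than $p$ does. We will see that its cost is governed by the curvature of $p$ at its maximum. We therefore flatten that maximum first.

For $\epsilon>0$, let $\Delta^\epsilon=\{u'\in\mathbb A:u'_v(x)\ge-\epsilon\text{ for all }x,v\}$.

**Lemma 5** (Flat top) *Let $\lambda$ be a strict design. There is $\epsilon\in(0,1)$ such that, for every $\eta>0$ and all large $D$, some nonnegative combination $p$ of polynomials $q_o$ has the following properties.*

1. *Each of its patterns has $D\lambda_c+O(\sqrt D)$ ECs of each type $c$ in the support of $\lambda$, and no others.*
2. *$p(u)=1$, and $p<1$ elsewhere on $\Delta^\epsilon$.*
3. *$\|\nabla^2p(u)\|\le\eta D$.*

*Proof* The function $f=\prod_c|q_c/q_c(u)|^{\lambda_c}$ is continuous on $\mathbb A$. By strictness, it is bounded away from 1 on the boundary of $\Delta$. So we can fix $\epsilon$ and $a>0$ with $f(u')\le e^{-a|u'-u|^2}$ on $\Delta^\epsilon$.

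Use orthonormal coordinates on $\mathbb A$, and let $W=-\nabla^2\varphi_\lambda(u)$, which is positive definite. Fix $\theta\in(0,1)$ with $\theta\|W\|<\eta$. For each sign vector $\sigma\in\{\pm1\}^{\dim\mathbb A}$, put $g_\sigma=\sqrt{1-\theta}\,W^{1/2}\sigma$. By (P2), there is $\mu^\sigma$ on the probe types with $\sum_c\mu^\sigma_c\nabla\log q_c(u)=g_\sigma$.

Let the pattern $o_\sigma$ have $\lfloor D\lambda_c+\sqrt D\mu^\sigma_c\rfloor$ ECs of type $c$, and let $p_\sigma=q_{o_\sigma}/q_{o_\sigma}(u)$. By Taylor expansion, as $D\to\infty$,
$$p_\sigma(u+z/\sqrt D)\to\exp\big(\langle g_\sigma,z\rangle-\tfrac12z^{\mathsf T}Wz\big),$$
uniformly on compact sets and together with two derivatives.

We also need tail bounds. In a small fixed ball around $u$,
$$\log p_\sigma(u+y)\le-aD|y|^2+O(\sqrt D)\,|y|.$$
On the rest of $\Delta^\epsilon$, write the exponents as $(D-C\sqrt D)\lambda_c+\nu_c$ with $0\le\nu_c=O(\sqrt D)$. This gives $|p_\sigma|\le f^{D-C\sqrt D}e^{O(\sqrt D)}$, which tends to 0 uniformly there. Hence there is a constant $z_0$ such that, for large $D$, we have $|p_\sigma|\le1/2$ at all points of $\Delta^\epsilon$ with $|z|\ge z_0$.

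The vectors $g_\sigma$ average to zero and affinely span the space, and $\nabla p_\sigma(u)/\sqrt D\to g_\sigma$. So there are probability weights $w_\sigma$, tending to the uniform ones, with $\sum_\sigma w_\sigma\nabla p_\sigma(u)=0$. Let $p=\sum_\sigma w_\sigma p_\sigma$. With $\zeta=W^{1/2}z$,
$$p(u+z/\sqrt D)\to\prod_i\cosh\big(\sqrt{1-\theta}\,\zeta_i\big)e^{-\zeta_i^2/2}\le e^{-\theta|\zeta|^2/2}.$$
The limit has Hessian $-\theta W$ at $z=0$, which gives property 3. Since $p(u)=1$ and $\nabla p(u)=0$, convergence of the second derivatives gives $p<1$ in a fixed punctured neighborhood of $z=0$. Uniform convergence covers the remaining points with $|z|\le z_0$, and the tail bound covers the rest. □

**Theorem 2** (Block rules) *Let $\rho$ be positive, $t'\in(0,1)$ and $\tau>V_k(\rho,t')$. There is a number $B$ with the following property. For every histogram $H$ with $\|H-BP\|_\infty\le2$, some safe mechanism for tables with SA histogram $H$ always outputs $t'$-admissible ECs, and has expected AIL below $\tau$ when the QI values are drawn independently according to $u$.*

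*Proof* Lemma 2, applied to a constant sequence, gives a strict $t'$-design $\lambda$ and $\delta>0$ with $\operatorname{loss}(\lambda)+3\delta<\tau$. Take $\epsilon$ from Lemma 5. The set $\Delta^\epsilon$ is a product of simplices, with barycentric coordinates
$$\tilde u_v(x)=\frac{u'_v(x)+\epsilon}{1+L\epsilon}.$$
These functions are strictly positive on $\Delta$. By Lemma 4, each has a representation in $\mathcal S$. Let $C_1$ bound the number of tuples in any pattern of these representations. We now choose $\eta$ small, then $D$ large, and then an integer $N$ large. Note that $C_1$ depends on none of them. Take $p$ from Lemma 5 and put $F=1-p$.

*Step 1: completing $p$.* Let $\mathcal B_N$ be the Bernstein operator of $\Delta^\epsilon$. That is, $\mathcal B_Nf(u')=\mathbb Ef(Y)$, where the barycentric coordinates of $Y$ are the empirical frequencies of $N$ independent draws from each $\tilde u_v$. On the finite-dimensional space of polynomials of degree at most $\deg F$, the multinomial moments give
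$$\mathcal B_N=I+\mathcal D/N+O(N^{-2}),\qquad\mathcal Df=\tfrac12\operatorname{tr}(\Sigma\,\nabla^2f),$$
where $\Sigma/N$ is the covariance of $Y$. On $\Delta^\epsilon$ we have $|\mathcal Df|\le C_0\|\nabla^2f\|$ pointwise, with $C_0$ depending only on $L$ and $m$. For large $N$,
$$\mathcal B_N^{-1}F=F-\mathcal DF/N+O(N^{-2})\quad\text{uniformly on }\Delta^\epsilon.$$
In a neighborhood of $u$, we have $F\ge0$ and $|\mathcal DF|\le2C_0\eta D$. Outside it, $F$ has a positive lower bound. So, with $\gamma=3C_0\eta D/N$, the polynomial $\gamma+\mathcal B_N^{-1}F$ is nonnegative on $\Delta^\epsilon$ for large $N$.

Applying $\mathcal B_N$ expresses $\gamma+F$ as a nonnegative combination of products of $mN$ barycentric coordinates. Thus $\gamma+F$ has a representation in $\mathcal S$ whose patterns have at most $mC_1N$ tuples.

*Step 2: sharing one completion among many copies of $p$.* Let $\bar p=p/(1+\gamma)$ and $J=\lceil N/(\sqrt\eta D)\rceil$. Since $1-\bar p=(\gamma+F)/(1+\gamma)$,
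$$1=\bar p^{\,J}+\frac{\gamma+F}{1+\gamma}\sum_{j=0}^{J-1}\bar p^{\,j}.\tag{4}$$
Expand the right-hand side into patterns. Each uses the completion at most once, and $mC_1N\le mC_1\sqrt\eta\,JD$. Hence each pattern has total $jDP+e$, with $0\le j\le J$ and
$$\|e\|_1\le\big(mC_1\sqrt\eta+O(D^{-1/2})\big)JD.\tag{5}$$
Moreover, $\bar p(u)^J\ge1-J\gamma\ge1-4C_0\sqrt\eta\ge1-\delta$.

*Step 3: equalizing the totals.* Let $B=(1+\delta)JD$. The difference between $H$ and the total of a pattern is
$$h=(B-jD)P-e+O(1),\qquad B-jD\ge\delta JD.$$
By (5), the error is an arbitrarily small fraction of the main term when $\eta$ is small and $D$ is large. As $P$ is positive, $h$ is then a $t'$-admissible histogram. Multiply the pattern's polynomial by $\sum_Aq_{A,h}=1$. This appends one EC, preserves (4), and makes every total equal to $H$.

Lemma 3 now yields a safe mechanism. Under $u$, the patterns from $\bar p^{\,J}$ have probability at least $1-\delta$. For each of them, $\sum_G|G|\,IL(G)\le JD(\operatorname{loss}(\lambda)+2\delta)$, counting the appended EC. Since $|H|\ge JD$, the expected AIL is at most $\operatorname{loss}(\lambda)+3\delta$. □

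### 4.5 The complete algorithm

Fix $t$. For $t'<t$ and rational $\tau$, call the finitely many rules given by Theorem 2 a *scheme*, with *center* $(P,u)$ and *guarantee* $\tau$.

To apply a scheme to $n'$ tuples, we bucketize them by SA value and form $\lfloor n'/B\rfloor$ blocks. Each bucket is dealt among the blocks uniformly at random, in prescribed shares that differ by at most one. Each block is then partitioned by the rule for its histogram.

Every scheme has a *radius* $r>0$ and a minimum size $n_0$ with two properties.

- Suppose that $n'\ge n_0$, and that both $\hat P$ and the SA distribution of the $n'$ tuples are within $r$ of $P$. Then every block has a rule, and every possible EC is $t$-close to $\hat P$.
- Each rule has expected loss below $\tau$ under every $u'\in\Delta$ within $2r$ of $u$. This holds for small $r$ because the expected loss is a polynomial in $u'$.

For each rational $\tau$, Lindelöf's theorem gives countably many schemes with guarantee $\tau$ whose open balls of radius $r$ cover the centers of all schemes with that guarantee. We enumerate all the chosen schemes in one list.

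**Algorithm** LIBRE

1. Round the vectors $\sqrt n\,\big((1-t/2)\hat P+(t/2)e_j\big)$ to histograms $h^1,\dots,h^m$. If these and the remainder are not the histograms of a valid partition, output the table as one EC and stop.
2. Draw ECs with these histograms uniformly at random. Let $A^j$ be their QI histograms. Solve $\sum_vh^j_v\hat u_v=A^j$ for $\hat u$, using a fixed default if the system is singular.
3. Call a scheme *eligible* if its conditions on size and SA distributions hold for the remaining tuples, its radius is $r\ge n^{-1/8}$, and $\hat u$ is within $r$ of the $u$ at its center.
4. Among the first $n$ listed schemes, apply an eligible one of least guarantee to the remaining tuples. If there is none, output these tuples as one EC.

*Proof of Theorem 1(b)* The output is always valid. Step 1 depends only on the table's histogram, and step 2 is a safe draw. The scheme is chosen from the release of step 2, and all later steps are safe refinements. Hence LIBRE is safe.

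Fix a positive $\rho$, a threshold $t'<t$, and a rational $\tau>V_k(\rho,t')$. With probability tending to 1, the algorithm passes step 1 and $|\hat u-u|\le n^{-1/8}$, since the estimation error has order $n^{-1/4}$. Some listed scheme with guarantee $\tau$ has $(P,u)$ in its open ball, so it is eligible with probability tending to 1.

On these events, the selected scheme has guarantee at most $\tau$, and the true $u$ is within twice its radius of its center. Given $s$, the draw and the QI values seen in step 2, the remaining QI values are still independent with laws $u_{s_i}$. Their expected loss is thus below $\tau$. The ECs of step 2 hold $O(\sqrt n)$ tuples, so $\limsup\mathbb E[AIL]\le\tau$. □

## 5 The structure and the price of safety

### 5.1 Large equivalence classes

**Definition 3** (*product kernel*) A *product kernel* is a finite family of nonzero functions $a_j:\mathcal X\to[0,\infty)$ and $b_j:\mathcal V\to[0,\infty)$ with
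$$\sum_ja_j(x)b_j(v)=1\quad\text{for all }x,v.$$
It gives a tuple $(x,v)\sim\rho$ the label $j$ with probability $a_j(x)b_j(v)$. It is *$t$-close* if the law of $v$ given each label is within EMD $t$ of $P$. Its loss is $\sum_j\Pr[j]\,IL(\operatorname{supp}a_j)$. Let $S(\rho,t)$ be the infimum of this loss over $t$-close product kernels.

By Carathéodory's theorem, $Lm+1$ labels suffice, so this is a finite-dimensional problem. Constant $b_j$ corresponds to grouping by QI alone. Constant $a_j$ corresponds to bucketization followed by random redistribution.

**Theorem 3** (Product form) *For positive $\rho$ and $t''<t$,*
$$S(\rho,t)\le\lim_{k\to\infty}V_k(\rho,t)\le S(\rho,t'').$$

*Proof* The limit exists because $V_k$ is nondecreasing in $k$.

*Upper bound.* Label the tuples independently by a $t''$-close product kernel, and let the labels define the ECs. A labeling $(j_i)$ has probability $\prod_ia_{j_i}(x_i)\prod_ib_{j_i}(s_i)$, so the mechanism is safe. For every fixed $k$ and every threshold strictly between $t''$ and $t$, it is valid with probability tending to 1. By Theorem 1(a), $V_k(\rho,t)$ is at most the kernel's loss.

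*Lower bound.* Let $\lambda$ be a self-consistent $t$-design. For a type $c$, consider the joint empirical distribution $\mu$ of the draws defining $q_c(u)$, conditioned on the QI histogram being $A$. Let $\bar\mu_c$ be its mean. Then $u_v(x)\,\partial\log q_c/\partial u_v(x)=|c|\bar\mu_c(x,v)$. The Lagrange conditions for the maximum of $\varphi_\lambda$ at $u$, together with $\sum_c\lambda_ch_c=P$, give
$$\sum_c\lambda_c|c|\,\bar\mu_c=\rho.\tag{6}$$

Let $\mu^*_c$ minimize $KL(\mu\|\rho)$ among distributions with the two marginals of $c$. It is positive on the product of their supports, and by the Lagrange conditions it has the form $\rho(x,v)a(x)b(v)$. Consequently,
$$KL(\mu\|\rho)=KL(\mu\|\mu^*_c)+KL(\mu^*_c\|\rho)$$
for every $\mu$ with these marginals.

By Stirling's formula, the conditional probability of $\mu$ is proportional to $\exp(-|c|\,KL(\mu\|\rho)+O(\log|c|))$. By integrality of transportation polytopes, some attainable $\mu$ is within $1/|c|$ of $\mu^*_c$ in every entry. As $KL(\cdot\|\rho)$ is uniformly continuous, each $\mu$ has probability at most $\exp(-|c|\,KL(\mu\|\mu_c^*)+o(|c|))$. There are polynomially many $\mu$. So Pinsker's inequality gives $|\bar\mu_c-\mu^*_c|\to0$, uniformly as $|c|\to\infty$.

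Now take designs within $1/k$ of optimal, and put mass $\lambda_c|c|$ at $\mu^*_c$. These probability measures live on the compact set of distributions $\mu$ for which $\mu/\rho$ has rank one and the SA marginal is $t$-close to $P$. Take a weak limit along a subsequence of $k\to\infty$. By (6), its mean is $\rho$.

The loss of the QI support of $\mu$ is lower semicontinuous, because $IL$ is monotone. So the mean loss under the limit is at most $\lim_kV_k(\rho,t)$. By Carathéodory's theorem, a finite mixture $\rho=\sum_jw_j\mu_j$ from the same set has the same mean loss. The functions $w_j\mu_j/\rho$ form the required kernel. □

### 5.2 An unbounded price

**Theorem 4** (Price of safety) *Let $t<1/8$, fix any $k$, and take Example 1 with $\alpha=8t$ and ground distance 1. Some $(k,t)$-valid mechanism has expected loss $8t+o(1)$. Every mechanism covered by Theorem 1(a) has expected loss at least $1/9-o(1)$.*

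*Proof* For each QI value, form the largest pure EC with equally many tuples of the two SA values. The remaining $(\alpha+o(1))n$ tuples form one EC, which is asymptotically balanced. This partition is valid with probability tending to 1. When it is not, we output a single EC. This proves the first claim.

For the second, let $\lambda$ be a self-consistent $(4t/3)$-design. The mean SA value $\bar s$ of each of its types satisfies $|\bar s|\le\alpha/3$. Let $u^0\equiv1/2$. By (2),
$$\frac{q_c(u)}{q_c(u^0)}=\mathbb E\prod_i\big(1+\alpha x_is_{\psi(i)}\big),$$
where $\psi$ is a uniform permutation. For a pure type, the logarithm of this ratio, divided by $|c|$, is at most
$$\tfrac12\log(1-\alpha^2)+\tfrac\alpha3\operatorname{artanh}\alpha=\sum_{j\ge1}\alpha^{2j}\Big(\frac1{6j-3}-\frac1{2j}\Big)\le-\frac{\alpha^2}6.$$

For a mixed type, the ratio is at most $\mathbb E\exp(\alpha\sum_ix_is_{\psi(i)})$. The sum has mean at most $|c|\alpha/3$. Up to sign and an additive constant, it is twice the sum of at most $|c|/2$ SA values sampled without replacement. Hoeffding's moment bound for such samples [6] shows that the logarithm of the ratio is at most $|c|(\alpha^2/3+\alpha^2)$.

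The fraction of tuples in mixed types is $\beta=\operatorname{loss}(\lambda)$. Since $\varphi_\lambda(u^0)\le0$, we need $4\beta/3\ge(1-\beta)/6$, i.e., $\beta\ge1/9$. Theorem 1(a) completes the proof. □

## 6 Safety in finite tables

If the SA is independent of the QI, the limit in Theorem 1 is zero, since each QI value eventually forms a valid EC on its own. Safety still has a cost when QI values rarely repeat. In this section, the QI domain is arbitrary. The SA values are independent draws from $P$, independent of the QI column.

The numerical and hierarchical ground distances of [2,12] are tree metrics. Thus
$$EMD(Q,P)=\sum_ew_e\,|Q(\mathcal V_e)-P(\mathcal V_e)|,$$
where edge $e$ has length $w_e$ and cuts off the values $\mathcal V_e$. Put $v_e=P(\mathcal V_e)(1-P(\mathcal V_e))$, and define
$$\phi(K)=\sum_ew_e\min\big\{v_e,\sqrt{v_e/K}\big\},\qquad\kappa(t)=\min\{K\ge1:\phi(K)\le t\}.$$
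A random sample of size $K$ has expected EMD at most $2\phi(K)$ from $P$. For uniform $P$ and small $t$, we have $\kappa(t)=\Theta(1/t^2)$ on a numerical domain, and $\kappa(t)=\Theta(m/t^2)$ on $m$ equidistant values.

**Theorem 5** (Spreading) *In this setting, fix the QI column, a tuple $i$, and a set $U\ni i$ of $K$ tuples. Let $G$ be the EC of $i$ under a safe mechanism, $Q$ its SA distribution, and $\chi=\Pr[G\not\subseteq U]$. Then*
$$\mathbb E\,EMD(Q,P)\ge\tfrac18(1-2\chi)\,\phi(K).$$

*Proof* We may assume $\chi\le1/2$. Fix an edge, and write $p=P(\mathcal V_e)$, $q=Q(\mathcal V_e)$ and $v=v_e$. By complementing $\mathcal V_e$, we may assume $p\le1/2$.

*Case 1: $Kv<1/4$.* Then $p<1/(2K)$. If $G\subseteq U$, then $q=0$ or $q\ge1/K$. Hence $\mathbb E|q-p|\ge(1-\chi)v$.

*Case 2: $Kv\ge1/4$.* Let $\xi_j=\mathbf 1[s_j\in\mathcal V_e]-p$ and $Z=\sum_{j\in U}\xi_j/\sqrt{Kv}$. Let $f$ truncate its argument to $[-2,2]$. We have $zf(z)\ge z^2-z^4/16$ and $\mathbb EZ^4\le3+1/(Kv)\le7$. By symmetry within $U$,
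$$\mathbb E[f(Z)\xi_i]=\sqrt{v/K}\;\mathbb E[Zf(Z)]\ge\tfrac12\sqrt{v/K}.\tag{7}$$

Pick $j$ uniformly from $G$. Then $\mathbb E[f(Z)\xi_j]=\mathbb E[f(Z)(q-p)]\le2\,\mathbb E|q-p|$. By safety, swapping $s_i$ and $s_j$ preserves the joint law of the table, the partition and $j$. Let $Z'$ be the value of $Z$ after the swap. It equals $Z$ if $G\subseteq U$. Hence
$$\mathbb E[f(Z)(\xi_i-\xi_j)]=\tfrac12\mathbb E\big[(f(Z)-f(Z'))(\xi_i-\xi_j)\big]\le\frac{\mathbb E\big[\mathbf 1[G\not\subseteq U](\xi_i-\xi_j)^2\big]}{2\sqrt{Kv}}.$$
Given the release, $(\xi_i-\xi_j)^2$ has mean $2q(1-q)\le2v+2|q-p|$. So the right-hand side is at most $\chi\sqrt{v/K}+2\,\mathbb E|q-p|$. Comparing with (7) gives $\mathbb E|q-p|\ge\frac18(1-2\chi)\sqrt{v/K}$.

Summing over the edges proves the theorem. □

**Corollary 1** *In the same setting, let the QI values be independent and uniform in $[0,1]^d$, and let $IL(G)$ be the mean side length of the bounding box of $G$. If $n\ge\kappa(t)$ and $\kappa(48t)\ge2$, every safe, always $t$-close mechanism has*
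$$\mathbb E[AIL]\ge\frac1{64e}\Big(\frac{\kappa(48t)}n\Big)^{1/d}.$$

*Proof* We have $\mathbb E\,EMD(Q,P)\le t+2\phi(n)\le3t$. Let $K=\kappa(48t)-1$. By Theorem 5, the EC of $i$ leaves any given set of at most $K$ tuples with probability at least $1/4$.

Measure distance by the $\ell_1$ norm divided by $d$. A ball of radius $r$ has volume at most $(2er)^d$. Take $r=(K/2n)^{1/d}/(2e)$. By Markov's inequality, the ball around $x_i$ holds at most $K$ tuples with probability at least $1/2$. An EC that leaves this ball has loss at least $r$. Hence $\mathbb E[AIL]\ge r/8$, and $K\ge\kappa(48t)/2$ gives the claim. □

For comparison, splitting at coordinate medians in cyclic order, without looking at the SA, gives ECs of size about $K$ and loss $O((K/n)^{1/d})$. By the bounded differences inequality, a size $K=\kappa(t/8)+O(t^{-2}\log n)$, if at most $n$, makes all these ECs $t$-close with high probability. On such data, safe tailoring can therefore improve on plain $K$-anonymity only by constant factors in $t$ and in the loss, and by this logarithmic term.

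## 7 Discussion

First, the arguments of Sects. 4.2–4.4 use little about the EMD. They need the privacy constraint to be continuous and to hold on a neighborhood of $P$. The lower bound and the block rules therefore also apply to $t$-closeness for several sensitive attributes. They apply as well to the form of $\ell$-diversity that bounds every SA frequency by $1/\ell$, provided that $\max_vP(v)<1/\ell$.

Second, our release exposes the exact QI values in each EC. A generalized table is a function of this release, so publishing it discloses no more. However, our lower bounds do not cover methods that rely on hiding those QI values. Nor do they cover the weaker requirement that only the posterior of each single individual be controlled, as in [21].

Third, safety removes what an adversary gains from knowing the algorithm. It does not remove what can be learned from the histograms themselves [10]. Indeed, Theorem 1 shows that a safe release always leaves the true distribution as an asymptotically best explanation of the data.

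Lastly, a fixed scheme runs in linear time, since it applies finite randomized rules to blocks of constant size. We prove no bound on that size, and no efficiency claim for finding the schemes. LIBRE establishes what is attainable and is not a practical replacement for SABRE.

## 8 Conclusion and future work

We determined the asymptotically optimal information loss of safe $t$-closeness, for positive distributions on finite domains and all but countably many thresholds. Maximum-likelihood consistency is the only constraint that safety adds in this limit, and the optimum is attained with exact safety and validity on every table. The cost of this constraint relative to unsafe tailoring is unbounded as $t$ decreases.

Three questions remain open: how fast the optimum is approached, how hard it is to compute $V_k(\rho,t)$, and whether Theorem 1 extends to continuous QI domains.
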